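# Switching between Hidden Markov Models Is Cheap Only under Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning expert may predict much better if it is restarted whenever the data change. Koolen and Van Erven showed that, under log loss, competing with the best restarts costs no extra resources if the expert is a finite-state hidden Markov model. They remarked that their results carry over to all mixable losses.

We show that, when regret is measured against the losses that the experts actually suffer, log loss is the only smooth proper binary loss with this property. For every other mixable loss of this kind there is a three-state expert for which logarithmic regret against a single restart requires $\Omega(T/\log^2T)$ bits of memory on $T$ outcomes. Under log loss $O(\log T)$ bits suffice. For square loss and experts with $T^{o(1)}$ states we determine the whole trade-off: the optimal regret with $M$ bits is $T^{1\pm o(1)}/M$. These bounds are unconditional. We also show that a near-linear running time would solve the light bulb problem in near-linear time.

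## 1 Introduction

In prediction with expert advice, an algorithm predicts outcomes one by one with the help of a set of experts. It is judged by its *regret*, the amount by which its total loss exceeds that of a reference scheme chosen in hindsight. This paper asks how much memory and time small regret takes when the reference scheme may restart a learning expert.

### 1.1 Tracking Learning Experts

Fixed share (Herbster and Warmuth, 1998) competes with schemes that cut the data into segments and use one expert on each. Koolen and Van Erven (2010a) introduced the *local learners* version, LL-TBE, in which an expert learns only from its own segment. The expert either starts afresh (*freezing*) or treats the earlier outcomes as unobserved (*sleeping*).

One can compete with LL-TBE by starting a new copy of each expert in every round, which multiplies time and memory by $T$. Koolen and Van Erven avoid this for *expert hidden Markov models* (EHMMs), whose hidden states select among black-box base experts. Their algorithms merge all copies into one weight vector on the hidden states, and have regret $O(\log T)$ per segment under log loss.

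### 1.2 Other Mixable Losses

Their Section 2 points to Vovk (1999) for the extension to mixable losses; see also Koolen and Van Erven (2010b). Vovk's method replaces probabilities by exponentiated losses. It does give the same regret bound relative to the *mix loss* of each learning expert, which is an upper bound on the expert's loss. But LL-TBE adds up the losses that the experts really suffer. Under log loss the two agree. Otherwise they can be far apart.

**Example: Equal Mix Losses.** Take square loss with learning rate 2, and let every outcome be 1. (Section 2 gives the formulas.) Consider two one-state EHMMs. The first mixes the advice 0 and 1 equally, so it predicts $1/2$ and loses $0.25$ per round. The second follows the advice $a\approx0.468$ that solves $e^{-2(1-a)^2}=(1+e^{-2})/2$. Their mix losses are equal. Hence the merged algorithm with a uniform prior keeps equal weights forever, whatever its switching rate. It predicts about $0.4834$ and loses more than $0.266$ per round, so its regret is linear.

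Treating the two experts as black boxes repairs this example. We show that once restarts matter, there is no cheap repair.

### 1.3 The Price of Leaving Log Loss

**Main Result: Three States Need Almost Linear Memory.** For every smooth proper mixable loss other than log loss, we give one EHMM, with three states and six base experts, against which every algorithm with $M$ bits of memory has regret $\Omega(\sqrt{T/M})-1$ (Theorem 1). The reference scheme restarts only once, and freezing and sleeping coincide. For logarithmic regret, then, no algorithm improves on the memory of $T$ copies by more than logarithmic factors.

**The Full Trade-off.** With $(\log T)^5$ or more states, the lower bound rises to $T^{1-o(1)}/M$ (Theorem 2). An algorithm that stores a few numbers per state can therefore be forced to have nearly linear regret. For square loss we prove a matching upper bound (Theorem 3), and a conditional lower bound on running time that allows unlimited memory (Theorem 4).

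**Earlier Bounds.** Hazan and Seshadhri (2009) and György, Linder and Lugosi (2012) keep only $O(\log T)$ copies of a learner. They compete with a fixed class against which that learner has small regret. Our results show that this cannot be extended to competing with the restarted learner itself. The memory lower bounds of Srinivas et al. (2022) and Peng and Rubinstein (2023) grow with the number of experts, and give nothing for six. We know of no earlier memory lower bound for tracking finite-state learning experts, or of one that separates log loss from the other mixable losses.

**Borrowed Techniques.** Our new ingredient is a way to move the weights of all copies of an EHMM without changing any of their predictions. We combine it with known methods. The information argument in Theorem 1 follows the hide-and-seek analysis of Shamir (2014). Theorem 2 uses the Fourier decomposition of Forbes and Kelley (2018). Its hard instance is a noisy parity problem, for which memory bounds go back to Raz (2016) and Garg et al. (2021); an optimal one appears in arXiv:2612.49123. We need a version for predicting sparse parities, and prove it directly.

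### 1.4 Overview

Section 2 fixes the setting. Section 3 shows how advice can steer an EHMM. Section 4 proves the memory bounds, and Section 5 treats running time.

## 2 Preliminaries: EHMMs under Mixable Losses

In round $t$ each base expert $e$ advises an action $a^e_t\in[0,1]$. The algorithm then plays $a_t\in[0,1]$, sees $x_t\in\{0,1\}$ and suffers $\ell(a_t,x_t)$. Logarithms are natural.

**Losses.** We assume that $\ell$ is continuous with values in $[0,\infty]$, and *smooth and proper*: on $(0,1)$ it is finite, with
$$\partial_a\ell(a,0)=a\,\omega(a),\qquad \partial_a\ell(a,1)=-(1-a)\,\omega(a)$$
for a continuous function $\omega>0$. Examples are log loss and square loss $(a-x)^2$. If $x$ is Bernoulli$(p)$, the expected excess loss of $a$ over $p$ is
$$D(p,a)=\int_p^a(u-p)\,\omega(u)\,du\ \ge 0 .$$

**Mixability.** Fix a learning rate $\eta>0$, and let $\phi(a)\in\mathbb R^2$ have coordinates $\phi_x(a)=e^{-\eta\ell(a,x)}$. Then $\phi_0$ is strictly decreasing and $\phi_1$ is strictly increasing. So for every convex combination $v$ of such vectors there is a unique action $\sigma(v)$ for which $\phi(\sigma(v))$ is a multiple of $v$. This is the standard substitution function (Vovk, 2001). We assume that $\ell$ is *$\eta$-mixable*, which means that
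$$\ell(\sigma(v),x)\le-\tfrac1\eta\log v_x .\tag{1}$$
The right-hand side is the mix loss. For square loss we take $\eta=2$, so that $\sigma(v)=\frac12+\frac14\log(v_1/v_0)$.

We call $(\ell,\eta)$ *logarithmic* if $\eta\ell(a,1)+\log a$ and $\eta\ell(a,0)+\log(1-a)$ are both constant. This is log loss at its natural learning rate, up to scaling and shifts.

**Learning Experts.** An EHMM has an initial distribution on hidden states, a transition function, and for each state $q$ a production distribution $p_\downarrow^q$ on base experts. Put
$$\beta_t(q,x)=\sum_e p^q_\downarrow(e)\,\phi_x(a_t^e).$$
With current state distribution $\lambda$, the EHMM plays $\sigma(v)$, where $v_x=\sum_q\lambda(q)\beta_t(q,x)$. It then multiplies $\lambda(q)$ by $\beta_t(q,x_t)$, normalises, and applies the transition function. This is Vovk's aggregating algorithm with the EHMM as its prior. In the logarithmic case it is Bayesian prediction.

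An LL-TBE reference consists of a segmentation $\mathbb C$ of $1{:}T$ and an EHMM for each segment. On a segment beginning at time $s$, the EHMM starts from its initial distribution (freezing) or from that distribution after $s-1$ transitions (sleeping).

**Algorithms.** An *$M$-bit algorithm*, with $M\ge1$, carries one of at most $2^M$ memory states from each round to the next. It knows $T$, the round number and the EHMMs. It has unlimited computation and free access to a random string. Its *two-segment regret* $R$ is the supremum, over advice and outcomes fixed in advance, of its expected loss minus the loss of the best reference with at most two segments. Our memory lower bounds use random inputs, so by averaging it suffices to prove them for deterministic algorithms.

For comparison, here is the log-loss result of Koolen and Van Erven in this model.

**Proposition 1.** *Let $(\ell,\eta)$ be logarithmic, and let the EHMMs have $n\le T$ states in total, with $T\ge2$. Then $O(n\log T)$ bits suffice for regret $O(|\mathbb C|\log T)$, for both freezing and sleeping.*

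*Proof.* Run the forward algorithm on the union of the state spaces. Start from the uniform distribution, and reset to it with probability $1/T$ in each round. All weights are then at least $1/(nT)$. Store their logarithms rounded down to multiples of $1/T$, and renormalise before use. Over all rounds, rounding costs at most a factor $e$ in probability. The uniform distribution dominates $1/n$ times any other distribution. So the data receive at least $e^{-1}(1-1/T)^T(nT)^{-|\mathbb C|}$ times their probability under the reference. ∎

From now on $(\ell,\eta)$ is not logarithmic. Constants may depend on $\ell$ and $\eta$.

## 3 Steering an EHMM

### 3.1 Silent Advice

We first find advice that lowers the weight of a state without affecting its prediction.

**Lemma 1.** *There are $p\in(0,1)$ and $\Delta>0$ such that for every $s\in[0,\Delta]$ some actions $a_-,a_+$ satisfy*
$$\tfrac12\phi(a_-)+\tfrac12\phi(a_+)=e^{-s}\phi(p).$$

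*Proof.* Suppose that for all $b_-<b_+$ in $(0,1)$ the midpoint of $\phi(b_-)$ and $\phi(b_+)$ lies on the curve $\phi$. Then every closed arc of the curve is midpoint convex, hence convex. As it is also the graph of a function, it is a line segment. Thus $\kappa_0\phi_0+\kappa_1\phi_1=1$ for some $\kappa_0,\kappa_1>0$. Differentiating gives $a\kappa_0\phi_0(a)=(1-a)\kappa_1\phi_1(a)$. Therefore $\kappa_1\phi_1(a)=a$ and $\kappa_0\phi_0(a)=1-a$, which is the logarithmic case.

So, by (1), some pair $b_-<b_+$ has midpoint $e^{-\Delta}\phi(p)$ with $\Delta>0$ and $b_-<p<b_+$. The function
$$r(a)=\phi_1(a)\phi_0(p)-\phi_0(a)\phi_1(p)$$
is continuous and strictly increasing, with $r(p)=0$ and $r(b_-)=-r(b_+)$. For $z\in[0,r(b_+)]$ put $a_\pm=r^{-1}(\pm z)$. The midpoint of $\phi(a_-)$ and $\phi(a_+)$ is a multiple of $\phi(p)$. As $z$ grows, the multiple moves continuously from $1$ to $e^{-\Delta}$. ∎

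For square loss we may take $p=\frac12$, because the advice $\frac12\pm u$ gives the multiple $e^{-2u^2}\cosh 2u$, which is below 1 for $u\neq0$.

Fix $p$ and $\Delta$. Let $\delta=\frac12\min\{p,1-p\}$ and $I=[p-\delta,p+\delta]$. Since $\omega$ is continuous and positive, there are $c_0,C_0>0$ with
$$c_0f^2\le D(p+\delta f,\,p)\le C_0f^2\qquad\text{for }|f|\le1.\tag{2}$$

### 3.2 Keys and Probes

**Definition.** The EHMM $\mathfrak H_n$ has states $0,\dots,n-1$, a uniform initial distribution and the identity transition function. Each state has two base experts of its own, which it mixes equally.

Freezing and sleeping coincide for $\mathfrak H_n$. We describe a copy of $\mathfrak H_n$ by its *log-odds* $(\log(\lambda(i)/\lambda(0)))_{i\ge1}\in\mathbb R^{n-1}$. A restart sets the log-odds to zero.

Call a round *silent* if each state $i$ receives advice from Lemma 1, with some parameter $s_i$. In such a round every copy plays $p$, and multiplies the weight of state $i$ by $e^{-s_i}$ up to normalisation, whatever the outcome.

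We can therefore *shift* the log-odds of all copies by any vector $u$ in $\lceil2\|u\|_\infty/\Delta\rceil$ silent rounds. To do so, set $u(0)=0$ and lower the log-weight of state $i$ by $\max_ju(j)-u(i)$, using steps of size $\Delta$ and at most one smaller step. Rounds with all $s_i=0$ serve as padding.

Given *keys* $\theta_1,\dots,\theta_N\in\mathbb R^{n-1}$, *probes* $u_1,u_2,\ldots\in\mathbb R^{n-1}$ and an action $a\in I$, put $\theta_{N+1}=u_0=0$ and schedule the advice as follows.

1. **Loading.** For $j=1,\dots,N$, shift by $\theta_j-\theta_{j+1}$.
2. **Queries.** For $t=1,2,\dots$, first shift by $u_t-u_{t-1}$. Then hold a *test round*, in which the base experts of state 0 advise $a$ and all others advise $p$. Its outcome $x$ adds $\log(\phi_x(p)/\phi_x(a))$ to all log-odds of all copies. Undo this by a shift that takes a fixed number of rounds.

*Reference $j$* uses $\mathfrak H_n$ throughout and restarts it just before the $j$th loading shift.

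**Lemma 2.** *Reference $j$ plays $p$ outside the test rounds. In test $t$, its loss on outcome $x$ is at most*
$$\min\Big\{\ell(a,x)+\frac Z\eta,\ \ \ell(p,x)+\frac1{\eta Z}\Big\},\qquad\text{where } Z=\sum_{i=1}^{n-1}e^{\theta_j(i)+u_t(i)} .$$

*Proof.* All other rounds are silent. The shifts telescope, so in test $t$ the log-odds are $\theta_j+u_t$. The reference thus plays $\sigma(v)$ with $v=(\phi(a)+Z\phi(p))/(1+Z)$. Apply (1), drop either term of $v$, and use $\log(1+z)\le z$. ∎

**Example: Disjointness.** Let $n\le T$, let $y_1,\dots,y_N\in\{0,1\}^{n-1}$, and let $Q_1,Q_2,\ldots\subseteq\{1,\dots,n-1\}$. Choose a positive multiple $L=O(\log T)$ of $\Delta$ with $L\ge\log(nT/\eta)$, and set
$$\theta_j=2Ly_j,\qquad u_t=2L\mathbf 1_{Q_t}-3L\mathbf 1 .$$
If $y_j$ vanishes on $Q_t$, then $Z\le ne^{-L}$, and reference $j$ loses at most $\ell(a,x)+1/T$ in test $t$. Otherwise $Z\ge e^L$, and it loses at most $\ell(p,x)+1/T$. We pad all shifts to a common length $O(\log T)$.

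### 3.3 Random Outcomes

The *gain* $G$ of a strategy is the loss of always playing $p$ minus the strategy's own loss. The regret is $G_{\rm ref}-G_{\rm alg}$.

For the memory bounds we fix the probes, and draw a hidden index $J$ uniformly from $1{:}N$, independently of the keys. Outside the tests, outcomes are independent Bernoulli$(p)$ variables. For test $t$ we draw a sign $\xi_t\in\{\pm1\}$ and then a Bernoulli$(p+\delta\xi_t)$ outcome. Given $J$ and the keys, the signs are independent, with means $f_t$ to be specified.

Let $W_0$ be the algorithm's memory after loading, and $W_t$ its memory after query $t$. Then $W_t$ is drawn from $(W_{t-1},\xi_t)$ by a kernel that does not depend on $J$ or the keys. Moreover,
$$\mathbb E\,G_{\rm alg}\le C_0\sum_t\mathbb E\big[\,\mathbb E[f_t\mid W_{t-1}]^2\,\big].\tag{3}$$
To see this, note that no action has positive expected gain outside the tests. In test $t$, given what the algorithm knows, the outcome has mean $p'=p+\delta\,\mathbb E[f_t\mid W_{t-1}]$. An action $a'$ has expected gain $D(p',p)-D(p',a')\le D(p',p)$, and (2) applies.

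## 4 Memory Bounds

### 4.1 What $M$ Bits Can Retain

For a function $h$ of uniform random signs $\xi$, write $\hat h(S)=\mathbb E[h(\xi)\prod_{i\in S}\xi_i]$. We use the hypercontractive inequality (O'Donnell, 2014, Chapter 9):
$$\sum_Ss^{|S|}\hat h(S)^2\le\big(\mathbb E|h|^{1+s}\big)^{2/(1+s)}\qquad\text{for }0\le s\le1 .$$
The following consequence is standard.

**Lemma 3.** *Let $(h_w)$ be at most $2^M$ non-negative functions that sum to one, with means $\alpha_w>0$. Then for every $k\ge1$,*
$$\text{(a)}\quad\sum_w\Big(\sum_{|S|=k}\hat h_w(S)^2\Big)^{1/2}\le2M^{k/2},\qquad\quad\text{(b)}\quad\sum_w\sum_j\frac{\hat h_w(\{j\})^2}{\alpha_w}\le4M .$$

*Proof.* Take $s=1/M$. As $0\le h_w\le1$, we get $\sum_{|S|=k}\hat h_w(S)^2\le M^k\alpha_w^{2M/(M+1)}$. By concavity, $\sum_w\alpha_w^{1-\epsilon}\le2^{M\epsilon}$ for $\epsilon\in[0,1]$. Use $\epsilon=1/(M+1)$ for (a) and $\epsilon=2/(M+1)$ for (b). ∎

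### 4.2 Main Result: Three States

**Theorem 1.** *If $(\ell,\eta)$ is not logarithmic, there is a $c>0$ such that, for all $T$ and $M$, every $M$-bit algorithm has two-segment regret*
$$R\ge c\sqrt{T/M}-1$$
*against $\mathfrak H_3$. In particular, regret $O(\log T)$ requires $M=\Omega(T/\log^2T)$.*

*Proof.* Use the keys $\theta_j=(Lj,-Lj)$, where $L$ is a constant. Make $K$ *sweeps* of $N$ queries each. In every sweep, query $i$ has probe $(-Li-L/2,\ Li-L/2)$. Its sign has mean $\frac12$ if $i=J$ and mean 0 otherwise. Let $a=p+\delta/2$.

Consecutive keys and probes differ by $O(1)$, apart from one jump of size $O(N)$ in the loading and one per sweep. So the schedule takes $O(KN)$ rounds.

*The reference.* For reference $J$ and query $i$ we have $Z=2e^{-L/2}\cosh(L(J-i))$. When $i=J$, the outcome is Bernoulli$(a)$. By Lemma 2, the expected gain per sweep is at least
$$D(a,p)-\frac2\eta\Big(e^{-L/2}+\sum_{k\ge1}e^{-L(k-1/2)}\Big).$$
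Fix $L$ so large that this is at least $g:=D(a,p)/2$.

*The memory says little about $J$.* Let $P$ be the law of the process, $P_j$ its law given $J=j$, and $P_0$ its law when all signs are uniform. Let $V$ be the memory just before any fixed query. We claim that
$$\frac1N\sum_{j=1}^N\mathrm{TV}(P_j^V,P_0^V)\le\varepsilon:=\sqrt{KM/N},\tag{4}$$
where TV is total variation distance.

Condition on the memory at the start of a sweep. Let $h_w(\xi)$ be the probability of being in memory state $w$ at a fixed later point of that sweep, given the sweep's signs $\xi$. State $w$ has probability $\alpha_w$ under $P_0$. Under $P_j$ it has probability $\alpha_w(1+z_w)$, where $z_w=\hat h_w(\{j\})/(2\alpha_w)$.

We have $|z_w|\le\frac12$ and $\sum_w\alpha_wz_w=0$. Since $-\log(1+z)\le-z+z^2$ on this range, the conditional Kullback–Leibler divergence is at most $\sum_w\alpha_wz_w^2$. By Lemma 3(b), its sum over $j$ is at most $M$.

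The law of $W_0$ is the same under $P_0$ and all $P_j$. Apply the chain rule to the memories at the ends of the completed sweeps, followed by $V$. This gives $\sum_j\mathrm{KL}(P_0^V\|P_j^V)\le KM$. Pinsker's and Jensen's inequalities now give (4).

*The algorithm gains little.* Fix a sweep. Let $V_i$ be the memory before its $i$th query, and let $\pi_i=P(J=i\mid V_i)$. Since $0\le\pi_i\le1$ and $\mathbb E\pi_i=1/N$,
$$\mathbb E\,\pi_i^2=\frac1N\,\mathbb E_{P_i}\pi_i\le\frac1N\Big(\frac1N+\mathrm{TV}(P_i^{V_i},P^{V_i})\Big).$$
By (4) and convexity, $\mathrm{TV}(P_0^{V_i},P^{V_i})\le\varepsilon$. The first $i-1$ signs of the sweep are uniform under both $P_i$ and $P_0$, so
$$\mathrm{TV}(P_i^{V_i},P_0^{V_i})\le\mathrm{TV}(P_i^{V_1},P_0^{V_1}).$$
Sum over $i$, using the triangle inequality and (4) for $V_1$. We obtain $\sum_i\mathbb E\pi_i^2\le1/N+2\varepsilon\le3\varepsilon$. The conditional mean of the $i$th sign is $\pi_i/2$, so (3) gives $\mathbb EG_{\rm alg}\le C_0K\varepsilon$.

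Take $N=\lceil(2C_0/g)^2\rceil KM$. The expected regret is then at least $gK/2$, and the schedule takes $O(K^2M)$ rounds. Choose $K=\lfloor c'\sqrt{T/M}\rfloor$ for a small constant $c'$, and pad to length $T$. If $K=0$, padding alone shows that $R\ge0$. In both cases the theorem follows for small enough $c$. ∎

### 4.3 More States: Nearly Linear Regret

**Theorem 2.** *If $(\ell,\eta)$ is not logarithmic, there is a $C$ such that, for all large $T$ and all $(\log T)^5\le n\le T$, every $M$-bit algorithm has two-segment regret*
$$R\ge\frac{T}{M\log T}\;2^{-C\log T/\log n}-1$$
*against $\mathfrak H_n$. In particular, $R+1\ge T^{1-o(1)}/M$.*

*Proof.* We use the disjointness example with $N$ keys and $N$ queries, where $N=\Theta(T/\log T)$ is chosen so that the schedule fits in $T$ rounds. Put
$$k=\lceil3\log_2T\rceil,\qquad b=\lfloor\sqrt n\rfloor,\qquad d=\Big\lceil\frac{4\log(2T)}{\log b}\Big\rceil .$$
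For large $T$ we have $b\ge(2k)^2$, $db\le n-1$ and $2^d\le T$.

*The probes.* There are $d$-element sets $Q_1,\dots,Q_N$ such that no non-empty collection of at most $2k$ of their indicator vectors sums to zero modulo 2. To see this, fix $d$ disjoint groups of $b$ states, and let each set pick a random element from each group.

A given collection of $s\le2k$ vectors can sum to zero only if $s$ is even and, in every group, the $s$ picks can be matched into equal pairs. This has probability at most
$$(s/b)^{sd/2}\le b^{-sd/4}\le(2T)^{-s}.$$
There are at most $T^s$ collections of size $s$, and $\sum_{s\ge2}2^{-s}<1$. So suitable sets exist, and we fix them.

*The outcomes.* Draw $y_1,\dots,y_N$ independently and uniformly from $\{0,1\}^{n-1}$, and let $y=y_J$. Define
$$F_t=(-1)^{\sum_{i\in Q_t}y(i)},\qquad\rho=\frac1{2\sqrt M},\qquad f_t=\rho F_t,\qquad a=p+\delta\rho .$$
Write $F_S=\prod_{t\in S}F_t$. By the choice of the sets,
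$$\mathbb EF_S=0\qquad\text{for }1\le|S|\le2k.\tag{5}$$

*The reference.* With probability $2^{-d}$ the key $y$ vanishes on $Q_t$. Then $F_t=1$, and the outcome of test $t$ is Bernoulli$(a)$. By the disjointness example and (2), reference $J$ satisfies
$$\mathbb EG_{\rm ref}\ge c_0\rho^2\,2^{-d}N-1.\tag{6}$$

*An algorithm that forgets the loading.* Suppose for now that $y$ is independent of $W_0$. We show that for every function $\psi$ with values in $[-1,1]$,
$$\big|\mathbb E[F_t\,\psi(W_{t-1})]\big|\le2/T^2.\tag{7}$$

Put $g_i=\rho F_i\xi_i$ and $g_S=\prod_{i\in S}g_i$. Given $y$, the signs $\xi_1,\dots,\xi_{t-1}$ have density $\prod_{i<t}(1+g_i)$ relative to the uniform distribution. Expand this product and, following Forbes and Kelley, group the large sets by their $k$th smallest element:
$$\prod_{i<t}(1+g_i)=\sum_{|S|<k}g_S+\sum_{i<t}\Big(\sum_{|S|=k,\ \max S=i}g_S\Big)\prod_{i<j<t}(1+g_j).$$
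Here all $S$ are subsets of $1{:}t-1$. The first sum contributes nothing to the expectation in (7), because $\mathbb E[F_tF_S]=0$ by (5).

For the $i$th term of the second sum, split according to the value of $W_i$. Let $h_w(\xi_{1:i})=P(W_i=w\mid\xi_{1:i})$, which does not depend on $y$. By the Markov property, the contribution of this term is $\mathbb E[F_t\sum_wA_wB_w]$, where
$$A_w=\rho^k\sum_{|S|=k,\ \max S=i}F_S\,\hat h_w(S),\qquad B_w=\mathbb E[\psi(W_{t-1})\mid W_i=w,\ y].$$
We have $|B_w|\le1$. By (5), the variables $F_S$ with $|S|=k$ are orthonormal. So Cauchy–Schwarz and Lemma 3(a) give
$$\sum_w\mathbb E|A_w|\le2(\rho^2M)^{k/2}=2\cdot2^{-k}\le2/T^3 .$$
Summing over $i$ proves (7).

*Every algorithm nearly forgets the loading.* In the actual process, $y$ is independent of $J$, and the keys are independent of each other. Hence the mutual information satisfies
$$\mathrm I(y;W_0)\le \mathrm I(y;W_0\mid J)=\frac1N\sum_j\mathrm I(y_j;W_0)\le\frac MN .$$
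By Pinsker's inequality, the law of $(y,W_0)$ is within total variation $\sqrt{M/N}$ of the product of its marginals. The query phase depends on the past only through this pair. So (7) holds in the actual process with $2\sqrt{M/N}$ added to its right-hand side.

Take $\psi(W_{t-1})=\mathbb E[F_t\mid W_{t-1}]$. Together with (3) and (6) this gives
$$R+1\ge\frac N{4M}\Big(c_02^{-d}-\frac{2C_0}{T^2}-2C_0\sqrt{M/N}\Big).$$
Let $c'$ be a small constant. If $M\le c'4^{-d}N$, the bracket is at least $c_02^{-d}/2$. Otherwise $c'4^{-d}N/M<1\le R+1$. In both cases $R+1=\Omega(4^{-d}N/M)$. The theorem follows because $d=O(\log T/\log n)$. ∎

### 4.4 A Matching Algorithm

**Theorem 3.** *Consider square loss and any EHMMs with $n\le T$ states in total, with $T\ge2$. For every $M$ there is a deterministic $M$-bit algorithm whose regret against every freezing or sleeping reference is*
$$O\Big(|\mathbb C|\,n\log T+\frac{n^2\,T\log^2T}{M}\Big).$$

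*Proof.* Work on the disjoint union of the state spaces. Suppose an EHMM has state distribution $\lambda$ at time $s$. At any time $t\ge s$ it plays $\frac12+\frac14\log(v_1/v_0)$, where
$$v_x=\sum_q\lambda(q)\;\mathbb E\Big[\beta_t(q_t,x)\prod_{s\le i<t}\beta_i(q_i,x_i)\ \Big|\ q_s=q\Big].$$
The expectation is over the hidden transitions. All $\beta_i$ lie in $[e^{-2},1]$, so each expectation lies in $[e^{-2T},1]$.

Round each $\log\beta_i(q,x)$ to a multiple of $T^{-2}$ in $[-2,0]$. This changes $\log v_x$ by at most $1/T$. Next round each $\lambda(q)$ up to the grid $\{e^{-i/T}:0\le i\le4T^2\}$. This multiplies $v_x$ by a factor between 1 and $e^{1/T}+ne^{-2T}$. After clipping to $[0,1]$, each action has changed by $O(1/T)$, which costs $O(1)$ over all rounds. There are $\Gamma=(4T^2+1)^n$ grid vectors.

Cut time into blocks of length $B\le T$. The algorithm stores the outcomes and the rounded values $\beta_i(q,x)$ for the current block, which takes $O(Bn\log T)$ bits.

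A *plan* divides the block into consecutive pieces and assigns a grid vector to each. On each piece it plays the rounded actions that result from that vector. Give a plan with $j$ pieces the weight $(B\Gamma)^{-j}$. These weights sum to at most one. In each block, run the aggregating algorithm over all plans, recomputing its weights in every round from the stored data. By (1), its regret to a plan with $j$ pieces is at most $\frac j2\log(B\Gamma)=O(jn\log T)$.

The blocks cut any reference into at most $|\mathbb C|+T/B$ pieces. The total regret is therefore $O((|\mathbb C|+T/B)\,n\log T)$. Take $B\le T$ as large as the memory allows. If even $B=1$ does not fit, the claimed bound is of order at least $T$ and holds trivially. ∎

**Corollary.** *For square loss, $(\log T)^5\le n\le T^{o(1)}$ and $1\le M\le T$, the minimax two-segment regret of $M$-bit algorithms against $n$-state EHMMs satisfies $R+1=T^{1\pm o(1)}/M$. For three states, regret $O(\log T)$ requires $\Omega(T/\log^2T)$ bits and is attained with $O(T\log T)$ bits.*

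## 5 Running Time

In the *light bulb problem* with correlation $\kappa\in(0,1)$, we are given two lists $U_1,\dots,U_N$ and $U'_1,\dots,U'_N$ of uniform sign vectors. In the null case all vectors are independent. In the planted case there is one exception: an unknown pair $U_J,U'_{J'}$ agrees in each coordinate independently with probability $(1+\kappa)/2$. The task is to tell the two cases apart.

For small constant $\kappa$, the best algorithms we know of build on Valiant (2015) and take time $N^{2\omega_{\rm mm}/3+o(1)}$ (Karppa, Kaski and Kohonen, 2018). Here $\omega_{\rm mm}\ge2$ is the exponent of matrix multiplication, so this is at least $N^{4/3}$.

**Theorem 4.** *Consider square loss and constants $\gamma,c\ge1$. Suppose an algorithm runs in total time $O(T^\gamma n^c)$ and, on every input, has regret at most $(\log T)^c$ against the best two-segment reference for $\mathfrak H_n$ with probability at least $9/10$. Then for every fixed $\kappa$ and large $N$, the light bulb problem in some dimension $\mathrm{polylog}\,N$ can be solved with error at most $1/5$ in time $N^\gamma\,\mathrm{polylog}\,N$.*

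*Proof.* Let $p=\frac12$ and $a=\frac34$. Put $K=\lceil22((2\log N)^c+3)\rceil$ and $g=\lceil2\log_2N\rceil$. Let $b$ be the least odd integer that is at least $2\kappa^{-2}\log(100Kg)$. We use vectors of dimension $Kgb$, cut into $K$ *chunks* that each consist of $g$ *words* of length $b$.

Apply the disjointness example with one state, besides state 0, for each triple $(r,i,w)\in1{:}K\times1{:}g\times\{\pm1\}^b$. Thus $n=\mathrm{polylog}\,N$. Let $y_j(r,i,w)=1$ exactly when $w$ is word $i$ of chunk $r$ of $U_j$.

Make one query for each pair $(r,j)\in1{:}K\times1{:}N$. Draw its test outcome $x$ by a fair coin. If $x=1$, let $z=(z_1,\dots,z_g)$ be chunk $r$ of $U'_j$. If $x=0$, let $z$ be a fresh uniform chunk. The query uses the set
$$Q=\{(r,i,w):\langle w,z_i\rangle<0\}.$$
All other outcomes are fair coins. The schedule has length $T=N\,\mathrm{polylog}\,N\le N^2$. Since $L$ is a multiple of $\Delta$, all advice comes from a fixed finite set. We run the algorithm and answer "planted" if $G_{\rm alg}\ge2$. This takes time $N^\gamma\,\mathrm{polylog}\,N$.

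*Null case.* Each chunk of the second list is used at most once, so the chunks $z$ are independent of the outcomes. Hence every outcome is a fair coin given all that the algorithm has seen. In a single round, the action $\frac12+u$ satisfies
$$\mathbb E\,e^{2\cdot\text{gain}}=e^{-2u^2}\cosh2u\le1.$$
It follows that $\mathbb Ee^{2G_{\rm alg}}\le1$, and so $P(G_{\rm alg}\ge2)\le e^{-4}$.

*Planted case.* The key $y_J$ vanishes on $Q$ exactly when each word of chunk $r$ of $U_J$ has a positive inner product with the corresponding word of $z$. Call a query *special* if $j=J'$ and $x=1$. We use three facts.

- With probability $1-o(1)$ there are at least $K/4$ special queries.
- By Hoeffding's inequality, $y_J$ vanishes on all their sets, except with probability $Kg\,e^{-b\kappa^2/2}\le1/100$.
- In every other query $z$ is independent of $U_J$. So $y_J$ vanishes on none of those sets, except with probability $KN2^{-g}=o(1)$.

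When all three events hold, reference $J$ gains at least $\frac3{16}-\frac1T$ in each special test and at least $-\frac1T$ in every other test. Hence
$$G_{\rm ref}\ge\frac{3K}{64}-1\ge(\log T)^c+2 .$$
The regret guarantee then gives $G_{\rm alg}\ge2$. The total error probability is at most $0.11+o(1)$. ∎

## 6 Conclusion

Under log loss, the weights of an EHMM can be updated by the data only when its states disagree about the outcome, and all restarted copies can be merged into one. Under every other smooth proper mixable loss, advice can move the weights while all states agree. The restart time then acts as a key, and any algorithm with logarithmic regret must keep an almost linear amount of information.

### 6.1 Discussion and Future Work

**Other Prediction Rules.** The lower bounds use only two properties of the learning expert's prediction: inequality (1), and the fact that it plays $p$ in silent rounds. For square loss with $\eta\le\frac12$ and silent advice $\frac12\pm u$, the weighted average of the advice has both properties. So Theorems 1 and 2 also cover exponentially weighted averaging. We have not treated experts that update by Bayes' rule and are merely scored by another loss.

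**Few States.** Theorem 1 is tight up to logarithmic factors when the regret is polylogarithmic. We do not know whether $\sqrt{T/M}$ is the right order for three states and small $M$, or whether two states are already hard.

**Time.** Unlike the memory bounds, Theorem 4 is conditional. It is evidence for a polynomial slowdown, but it does not show that the full factor $T$ is needed.
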